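# Sharp Thresholds for the Accelerated Modified Levenberg-Marquardt Method Under the Critical Hölderian Local Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a Lipschitz continuous Jacobian, the known superlinear rates of the accelerated modified Levenberg-Marquardt (LM) method require a Hölderian local error bound of order greater than $1/2$. We determine how far this requirement can be relaxed. At order $1/2$ the deciding quantity is $\theta=c^2/\kappa$, where $c$ is the error bound constant and $\kappa$ is the Lipschitz constant of the Jacobian. If $\theta>1$, the ordinary local error bound necessarily holds, and the number $1$ is best possible. In this case the method, started near a solution with LM parameter $\mu_k\|F_k\|$, reaches residual $\varepsilon$ in $O(n+\ln\ln(1/\varepsilon))$ iterations in dimension $n$. If $\theta<1$, every randomized method using function and Jacobian values needs $\Omega(\min\{\ln(1/\varepsilon),e^{an}\})$ evaluations in the worst case, where $a=a(\theta)>0$. A second threshold lies at $\theta=1/2$. Above it the same LM method converges locally at least linearly, at a rate independent of $n$. Below it every method needs exponentially many evaluations in the worst case.

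**Key words:** *nonlinear equations, Levenberg-Marquardt method, Hölderian local error bound, sharp constant, lower complexity bound*

**Mathematics Subject Classification:** *65H10, 65K05, 90C30, 90C60*

## 1 Introduction

Let $F:R^n\to R^n$ be continuously differentiable with Jacobian $J$, and suppose that the system

$$F(x)=0 \tag{1.1}$$

has a nonempty solution set $X^*$. Norms are Euclidean or spectral, and $N(x,b)$ is the closed ball with center $x$ and radius $b$. A point with $\|F(x)\|\le\varepsilon$ is called an $\varepsilon$-solution.

At an iterate $x_k$, with $F_k=F(x_k)$ and $J_k=J(x_k)$, the Levenberg-Marquardt (LM) step is

$$d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k. \tag{1.2}$$

For suitable $\lambda_k$ it gives quadratic convergence under the local error bound, even at nonisolated solutions [6, 15]. Fan obtained cubic convergence by adding a second step with the same Jacobian [4], and later equipped that step with a line search [5]. Wang [13] analyzed this accelerated method under the following condition.

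**Definition 1.1.** The map $F$ has a Hölderian local error bound of order $\gamma\in(0,1]$ at $x^*\in X^*$ if, for some $b,c>0$,

$$c\,\mathrm{dist}(x,X^*)\le\|F(x)\|^\gamma,\quad \forall x\in N(x^*,b). \tag{1.3}$$

The case $\gamma=1$ is the local error bound.

For a Jacobian that is Hölderian continuous of order $v$, the rates in [13] require $v>1/\gamma-1$. The same restriction appears for the one-step LM method [1, 14], and in the recent analysis of proximal Newton-like methods by Lee and Wright [8]. See [11] for inexact LM steps. For smaller $\gamma$, convergence is obtained in [1] by assuming a Łojasiewicz gradient inequality as well.

The restriction enters [13] through its estimate (3.24), which compares $c^{1/\gamma}\mathrm{dist}^{1/\gamma}$ with the linearization error. At the excluded endpoint these two terms have the same order, so their constants matter. We study this endpoint for a $\kappa$-Lipschitz Jacobian, that is, $v=1$ and $\gamma=1/2$. The relevant scale-invariant quantity is

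$$\theta=c^2/\kappa. \tag{1.4}$$

At an isolated solution, the proof of [1, Proposition 1] shows that $\theta>1/2$ forces a nonsingular Jacobian. Nonisolated solutions behave differently. The equation $\xi_1\xi_2=0$ has $\theta=1$, and its local error bound fails at the origin. Our first main result is that this example is extremal in every dimension: **$\theta>1$ implies the local error bound.**

Our second main result is that no change of algorithm can lower this threshold at a cost polynomial in $n$. The table lists our bounds on the number of evaluations needed for an $\varepsilon$-solution. Here $\varepsilon$ is small, the start is near a solution, and the constants are independent of $n$ and $\varepsilon$ under Assumption 2.1.

| Range | Accelerated LM method, $\lambda_k=\mu_k\lVert F_k\rVert$ | Every randomized method, worst case |
|---|---|---|
| $\theta>1$ | $O(n+\ln\ln(1/\varepsilon))$ | |
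| $1/2<\theta<1$ | $O(\ln(1/\varepsilon))$ | $\Omega(\min\{\ln(1/\varepsilon),e^{an}\})$ |
| $\theta<1/2$ | may stop at a non-solution | $\Omega(\max\{\ln(1/\varepsilon),e^{an}\})$ |

Examples settle the behavior of the LM method at $\theta=1$ and $\theta=1/2$.

Yudin and Gasnikov [16] proved lower bounds for methods that move in the span of the Jacobian rows, on other problem classes such as systems satisfying a Polyak-Łojasiewicz inequality. Our bounds need no span condition. They use two devices from information-based complexity [9]: hiding a direction behind a reference quadratic, as in [10], and hiding a point by nested shifts, as in [3]. The new task is to do both with an arbitrarily small loss in $\theta$.

Section 2 proves the error bound theorem. Section 3 derives the upper bounds and gives the endpoint examples. The lower bounds are in Section 4, and Section 5 records what remains open.

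## 2 The Local Error Bound as a Consequence of the Critical Hölderian Local Error Bound

We first treat maps whose Jacobian almost vanishes at a solution, and then reduce the general case to this one by the singular value decomposition (SVD).

**Assumption 2.1.** There are $x^*\in X^*$ and $b,c,\kappa,M>0$ such that, for all $x,y\in N(x^*,b)$,

$$c\,\mathrm{dist}(x,X^*)\le\|F(x)\|^{1/2},\qquad \|J(x)-J(y)\|\le\kappa\|x-y\|,\qquad \|J(x)\|\le M\kappa b.$$

The constant $M$ is not used in this section. Replacing $F(x)$ by $F(bx)/(\kappa b^2)$ preserves $\theta$ and $M$, so **we take $\kappa=b=1$ from now on**. Then, on $N(x^*,1)$,

$$\|F(x)\|\ge\theta\,\mathrm{dist}(x,X^*)^2,\qquad \|F(y)-F(x)-J(x)(y-x)\|\le\tfrac12\|y-x\|^2. \tag{2.1}$$

In the next two lemmas, $G$ is a continuously differentiable map from the unit ball of one Euclidean space to another, with zero set $Z$. For some $\vartheta>1/2$ and $\eta\in(0,1/8]$, it satisfies

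$$\begin{gathered}G(0)=0,\qquad \|G'(0)\|\le\eta,\qquad G'\text{ is 1-Lipschitz on }N(0,1),\\ \|G(w)\|\ge\vartheta\,\mathrm{dist}(w,Z)^2,\quad\forall w\in N(0,1/4).\end{gathered} \tag{2.2}$$

We write $\varphi(w)=\|G(w)\|$ and $\beta=(2\vartheta-1)/(8\sqrt\vartheta)$.

**Lemma 2.1.** *Suppose that (2.2) holds and $G(w_0)\ne0$ for some $w_0\in N(0,\eta)$. Then*

*(a) for each $t\in(0,1/8]$ there is a point $w$ with $\|w-w_0\|=t$ and $\varphi(w)\ge\beta^2t^2$;*

*(b) there is a point $\bar w\in Z\cap N(0,1/2)$ with $\|G'(\bar w)\|\ge\beta^2/2$.*

*Proof.* Let $w\in N(0,1/4)\setminus Z$, let $\bar w$ be a nearest point of $Z$, and put $D=\|w-\bar w\|\le\sqrt{\varphi(w)/\vartheta}$. With $u=G(w)/\varphi(w)$, the function $f=u^TG$ has a 1-Lipschitz gradient, and $\nabla f(w)=\nabla\varphi(w)$. Expanding $f$ at $w$ and at $\bar w$ gives

$$\min\{\|\nabla\varphi(w)\|,\|G'(\bar w)\|\}\ge\frac{\varphi(w)-D^2/2}{D}\ge4\beta\sqrt{\varphi(w)}. \tag{2.3}$$

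Now maximize $\sqrt{\varphi(w)}-\beta\|w-w_0\|$ over $N(w_0,t)\subset N(0,1/4)$. The maximum is positive, so a maximizer lies outside $Z$. By (2.3), $\|\nabla\sqrt\varphi\|\ge2\beta$ there, so the maximizer lies on the boundary of the ball. This gives (a).

For (b), apply (2.3) to the point obtained with $t=1/8$. Since $0\in Z$, we have $\|\bar w\|\le2\|w\|\le1/2$. □

The sharp constant comes from the next lemma. Its proof combines four Taylor inequalities, in the spirit of smooth interpolation conditions [12].

**Lemma 2.2.** *For every $\vartheta>1$ there is $\eta_0>0$, depending only on $\vartheta$, such that (2.2) with $\eta\le\eta_0$ implies $G=0$ on $N(0,\eta)$.*

*Proof.* Suppose that $G$ does not vanish identically on $N(0,\eta)$. Fix $\tau\in(0,1/10)$ with $\vartheta(1-10\tau)>1$, and define

$$\Psi(t)=t^2\cosh\big(\tau\ln(t/\sqrt\eta)\big),\qquad A=\{w:\eta/\tau\le\|w\|\le1/4\}.$$

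On $A$ we have $\varphi(w)\le\eta\|w\|+\|w\|^2/2\le\|w\|^2$. Hence, on the boundary of $A$, the quotient $\varphi(w)/\Psi(\|w\|)$ is bounded by a number that depends only on $\tau$ and $\eta$ and tends to zero with $\eta$.

For small $\eta$, Lemma 2.1(a) with $t=\sqrt\eta$ gives a point of $A$ with norm in $[\sqrt\eta/2,2\sqrt\eta]$. At this point $\varphi\ge\beta^2\eta$ and $\Psi\le5\eta$, so the quotient is at least $\beta^2/5$.

Thus, for $\eta\le\eta_0(\vartheta)$, the quotient has a positive maximum at an interior point $w$ of $A$. Write $\varphi=\varphi(w)$ and $f=u^TG$ with $u=G(w)/\varphi$. Since $|t\Psi'(t)/\Psi(t)-2|\le\tau$, stationarity gives

$$\nabla f(w)=qw,\qquad q\|w\|^2=\nu\varphi,\qquad |\nu-2|\le\tau. \tag{2.4}$$

In particular, $0<q\le3$.

Let $z$ be a point of $Z$ nearest to $w$, and put $e=z-w$, so that $\|e\|\le\|w\|$. The points

$$w_1=z-\tfrac12w=e+\tfrac12w,\qquad w_2=z+\tfrac q2w$$

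lie in $N(0,1)$. Expand $f$ at its zero $z$. The linear terms cancel in the combination below, leaving

$$qf(w_1)+f(w_2)\le\tfrac18q(1+q)\|w\|^2. \tag{2.5}$$

Expansions at $0$ and at $w$, respectively, give

$$\begin{aligned}f(w_1)&\ge-\eta\|w_1\|-\tfrac12\|e+\tfrac12w\|^2,\\ f(w_2)&\ge\varphi+qw^T(e+\tfrac q2w)-\tfrac12\|e+\tfrac q2w\|^2.\end{aligned}$$

When these are inserted in (2.5), the terms in $w^Te$ cancel, and we obtain

$$(1+q)\|e\|^2\ge2\varphi-\tfrac12q(1-q)\|w\|^2-2q\eta\|w_1\|. \tag{2.6}$$

By (2.4), $\eta\le\tau\|w\|$ and $\|w_1\|\le\frac32\|w\|$,

$$\tfrac12q(1-q)\|w\|^2\le\big(1-q+\tfrac\tau2(1+q)\big)\varphi,\qquad 2q\eta\|w_1\|\le9\tau\varphi.$$

Therefore (2.6) yields $\|e\|^2\ge(1-10\tau)\varphi$. By (2.2), $\varphi\ge\vartheta\|e\|^2\ge\vartheta(1-10\tau)\varphi>\varphi$, a contradiction. □

Let $\mathcal K(z,s)$ be the number of singular values of $J(z)$ that are at least $s$. We now apply a Lyapunov-Schmidt reduction and keep track of its constants.

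**Lemma 2.3.** *Let Assumption 2.1 hold with $\theta>1/2$. There is $\eta\in(0,1/8]$, depending only on $\theta$, with the following property. If $z\in X^*$, $t>0$ and $N(z,2t)\subset N(x^*,1)$, then at least one of the following holds:*

*(i) $\|F(x)\|\ge t\,\mathrm{dist}(x,X^*)$ on $N(z,\eta t)$;*

*(ii) $\mathcal K(z',\eta t)>\mathcal K(z,t/\eta)$ for some $z'\in X^*\cap N(z,t)$, with $z'=z$ if $\theta>1$.*

*Proof.* Fix $\vartheta\in(1/2,\theta)$, with $\vartheta>1$ if $\theta>1$. Choose $\eta\le\min\{1/8,\beta^2/16\}$ such that $\theta/(1+12\eta)\ge\vartheta$. If $\theta>1$, require also $\eta\le\eta_0(\vartheta)$. Passing to $F(z+tx)/t^2$, we may assume $z=0$ and $t=1$.

If $J(0)$ has a singular value in $(\eta,1/\eta)$, then (ii) holds with $z'=z$. Otherwise the SVD gives orthogonal coordinates $x=(y,w)$ and $F=(P,Q)$ in which

$$J(0)=\mathrm{diag}(\Sigma_1,\Sigma_2),\qquad \|\Sigma_1^{-1}\|\le\eta,\qquad\|\Sigma_2\|\le\eta.$$

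Either block may be empty. On $B=\{\|y\|\le1,\ \|w\|\le1\}$ we have $\|J-J(0)\|\le2$. The partial Jacobians therefore satisfy

$$\|P_y^{-1}\|\le2\eta,\qquad\|P_w\|\le2,\qquad\|Q_y\|\le2. \tag{2.7}$$

For fixed $w$, the map $y\mapsto y-\Sigma_1^{-1}P(y,w)$ sends the unit ball into $N(0,\eta)$ and has Lipschitz constant at most $2\eta$. So the zeros of $P$ in $B$ are exactly the points $\Gamma(w)=(h(w),w)$, for a function $h$ with $h(0)=0$ and $\|h\|\le\eta$. By the implicit function theorem, $h$ is $C^1$ and $\|h'\|\le4\eta$. Moreover,

$$\|P(y,w)\|\ge(1/\eta-2)\|y-h(w)\|\ge\|y-h(w)\|. \tag{2.8}$$

We have $\|\Gamma'\|^2\le1+16\eta^2\le2$. The identity $P'(\Gamma)\Gamma'=0$ gives

$$P_y(\Gamma(w))\big(h'(w)-h'(\tilde w)\big)=-\big(P'(\Gamma(w))-P'(\Gamma(\tilde w))\big)\Gamma'(\tilde w),$$

so $h'$ is $4\eta$-Lipschitz. For $G_0=Q\circ\Gamma$,

$$G_0'(w)-G_0'(\tilde w)=\big(Q'(\Gamma(w))-Q'(\Gamma(\tilde w))\big)\Gamma'(\tilde w)+Q_y(\Gamma(w))\big(h'(w)-h'(\tilde w)\big).$$

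Hence $G_0'$ has Lipschitz constant at most $1+16\eta^2+8\eta\le1+12\eta$. Also $G_0'(0)=\Sigma_2$.

If $\|w\|\le1/4$, then $\|\Gamma(w)\|\le1/2$, so a solution nearest to $\Gamma(w)$ lies in $B$. It has the form $\Gamma(\tilde w)$ with $G_0(\tilde w)=0$. Thus

$$\|G_0(w)\|=\|F(\Gamma(w))\|\ge\theta\|\Gamma(w)-\Gamma(\tilde w)\|^2\ge\theta\|w-\tilde w\|^2.$$

It follows that $G=G_0/(1+12\eta)$ satisfies (2.2).

*Case 1: $G=0$ on $N(0,\eta)$.* This includes the case of an empty second block. Then $\Gamma(w)\in X^*$ for $\|w\|\le\eta$, and (2.8) gives (i).

*Case 2: $G$ does not vanish identically on $N(0,\eta)$.* By Lemma 2.2, this requires $\theta\le1$. Lemma 2.1(b) gives a solution $z'=\Gamma(\bar w)\in N(0,1)$ and a unit vector $e$ with $\|G_0'(\bar w)e\|\ge\beta^2/2$. For a vector $\xi=(y,0)+s\Gamma'(\bar w)e$,

$$J(z')\xi=(P_yy,\ Q_yy+sG_0'(\bar w)e).$$

By (2.7), $\|y\|\le2\eta\|J(z')\xi\|$ and $|s|\le4\beta^{-2}\|J(z')\xi\|$. Hence

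$$\|\xi\|\le\|y\|+2|s|\le\eta^{-1}\|J(z')\xi\|.$$

These vectors $\xi$ form a subspace of dimension $\mathcal K(0,1/\eta)+1$. The max-min characterization of singular values gives (ii). □

**Theorem 2.4.** *Let Assumption 2.1 hold with $\theta>1/2$, and let $\eta=\eta(\theta)$ be as in Lemma 2.3.*

*(a) If $z_0\in X^*$, $t_0>0$ and $N(z_0,2t_0)\subset N(x^*,1)$, then there is $z\in X^*\cap N(z_0,2t_0)$ such that*

$$\|F(x)\|\ge\rho\,\mathrm{dist}(x,X^*)\quad\text{on }N(z,\rho),\qquad\rho=\eta^{2n+1}t_0.$$

*(b) If $\theta>1$, then the local error bound holds at $x^*$ itself:*

$$\|F(x)\|\ge\eta^{2n+2}\,\mathrm{dist}(x,X^*),\quad\forall x\in N(x^*,1/4). \tag{2.9}$$

*Proof.* Put $t_j=\eta^{2j}t_0$. Apply Lemma 2.3 to $(z_j,t_j)$, and set $z_{j+1}=z'$ whenever (i) fails. The balls $N(z_j,2t_j)$ are nested. The integers $\mathcal K(z_j,t_j/\eta)$ increase strictly and are at most $n$. So (i) holds for some $j\le n$, which proves (a). If $\theta>1$, the center never moves, and $z=z_0$.

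For (b), let $x\in N(x^*,1/4)$. Take $t_0=1/4$ and a solution $z_0\in N(x^*,1/2)$ nearest to $x$. Then $\rho\ge\eta^{2n+2}$. If $\|x-z_0\|\le\rho$, use (a) with $z=z_0$. Otherwise (2.1) gives $\|F(x)\|\ge\theta\|x-z_0\|^2\ge\rho\|x-z_0\|$. □

**Remark 2.5.** If (1.3) holds with $\gamma>1/2$, then $\|F\|\ge c^{1/\gamma}b^{1/\gamma-2}\mathrm{dist}(\cdot,X^*)^2$ on $N(x^*,b)$. This coefficient tends to infinity as $b\to0$. So for a Lipschitz Jacobian, the range treated in [13] corresponds to arbitrarily large $\theta$, and is contained in Theorem 2.4(b).

## 3 Convergence Rate of the Accelerated LM Algorithm Above the Thresholds

We recall the algorithm of [5, 13], bound its number of iterations, and then show that both conditions on $\theta$ must be strict.

**Algorithm 3.1.** Choose $x_1$, $\delta>0$, $\hat\alpha\ge1$, $\mu_1\ge\mu_0>0$, $0<p_0<p_1<p_2<1$ and $a_1>1>a_2>0$. For $k=1,2,\ldots$ do the following.

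Step 1. Stop if $J_k^TF_k=0$. Otherwise put $\lambda_k=\mu_k\|F_k\|^\delta$, compute $d_k$ by (1.2), and let

$$y_k=x_k+d_k,\qquad\hat d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF(y_k),\qquad s_k=d_k+\alpha_k\hat d_k,$$

where $\alpha_k$ minimizes $\|F(y_k)+\alpha J_k\hat d_k\|$ over $[1,\hat\alpha]$.

Step 2. Form $r_k=Ared_k/Pred_k$ from

$$\begin{aligned}Ared_k&=\|F_k\|^2-\|F(x_k+s_k)\|^2,\\ Pred_k&=\|F_k\|^2-\|F_k+J_kd_k\|^2+\|F(y_k)\|^2-\|F(y_k)+\alpha_kJ_k\hat d_k\|^2.\end{aligned}$$

If $r_k\ge p_0$, the iteration is successful and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$.

Step 3. Let $\mu_{k+1}$ equal $a_1\mu_k$ if $r_k<p_1$, $\mu_k$ if $p_1\le r_k\le p_2$, and $\max\{a_2\mu_k,\mu_0\}$ if $r_k>p_2$.

For $\delta=1$, the normalization $\kappa=b=1$ only replaces $\mu_k$ by $\mu_k/\kappa$. In this section, $C$ and the other constants depend only on $\theta$, $M$ and the algorithmic parameters, and never on $n$. The value of $C$ may change from line to line. We write $f_k=\|F_k\|$ and $D_k=\|\bar x_k-x_k\|$, where $\bar x_k$ is a solution nearest to $x_k$.

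**Lemma 3.1.** *Let Assumption 2.1 hold with $\theta>1/2$, and let $\delta=1$. There is a constant $\bar f\in(0,1]$ such that, if $x_k\in N(x^*,1/4)$ and $0<f_k\le\bar f$, then $J_k^TF_k\ne0$ and*

$$\|s_k\|\le CD_k,\qquad\|F(x_k+s_k)\|\le C\sqrt{\lambda_k}\,D_k,\qquad|r_k-1|\le C/\mu_k. \tag{3.1}$$

*Proof.* By (2.1),

$$\|F_k+J_k(\bar x_k-x_k)\|\le\tfrac12D_k^2\le\frac{f_k}{2\theta}<f_k, \tag{3.2}$$

so $J_k^TF_k\ne0$. Put $m_k=\min\{f_k,\sqrt{\lambda_k}D_k\}$. Since $D_k^2\le2f_k\le2\lambda_k/\mu_0$, we have $D_k^2\le Cm_k$.

The step $d_k$ minimizes $\psi_k(d)=\|F_k+J_kd\|^2+\lambda_k\|d\|^2$. Comparison with $d=0$ and $d=\bar x_k-x_k$ gives

$$\psi_k(d_k)\le\min\{f_k^2,\ C\lambda_kD_k^2\}. \tag{3.3}$$

Hence $\|d_k\|\le CD_k$ and $\|F_k+J_kd_k\|\le Cm_k$. For small $\bar f$ we have $y_k\in N(x^*,1)$, and (2.1) gives $\|F(y_k)\|\le Cm_k$.

The minimizing properties of $\alpha_k$ and $\hat d_k$ give

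$$\|F(y_k)+\alpha_kJ_k\hat d_k\|^2+\lambda_k\|\hat d_k\|^2\le\|F(y_k)\|^2. \tag{3.4}$$

So $\|\hat d_k\|\le CD_k$ and $\|s_k\|\le CD_k$. For small $\bar f$, also $x_k+s_k\in N(x^*,1)$.

Let $E_k=\|d_k\|^2+\|\hat d_k\|^2$, so that $0<E_k\le Cm_k$. Since $J$ is 1-Lipschitz,

$$\|F(y_k)-F_k-J_kd_k\|+\|F(x_k+s_k)-F(y_k)-\alpha_kJ_k\hat d_k\|\le CE_k.$$

It follows that $\|F(x_k+s_k)\|\le Cm_k$ and $|Ared_k-Pred_k|\le Cf_kE_k$. Finally, (3.3) and (3.4) give $Pred_k\ge\mu_kf_kE_k$, which yields the last bound in (3.1). □

**Theorem 3.2.** *Let Assumption 2.1 hold with $\theta>1/2$, and let $\delta=1$. There is a constant $R\in(0,1/8]$ such that, for every $x_1\in N(x^*,R)$, Algorithm 3.1 stops at a solution or converges to one. For every $\varepsilon\in(0,1/16]$, it produces an $\varepsilon$-solution*

*(a) within $C\ln(1/\varepsilon)$ iterations;*

*(b) within $C(n+\ln\ln(1/\varepsilon))$ iterations if $\theta>1$.*

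*Proof.* Take $R\le\bar f/M$, so that $f_1\le\bar f$. The residuals do not increase, so Lemma 3.1 applies while the iterates stay in $N(x^*,1/4)\setminus X^*$.

By (3.1), $\mu_k$ is not increased once it exceeds $C/(1-p_2)$. Hence $\mu_k\le\bar\mu$ for a constant $\bar\mu$. Consequently, at most $\ln(\bar\mu/\mu_0)/\ln a_1$ consecutive iterations are unsuccessful.

Let $\omega=1-1/(2\theta)$ and $t=\min\{1,\omega/(4\bar\mu)\}$. By (3.2),

$$\psi_k(d_k)\le\psi_k(t(\bar x_k-x_k))\le\big((1-\omega t)^2+2\bar\mu t^2\big)f_k^2\le(1-\omega t/2)f_k^2.$$

Together with (3.4), this gives $Pred_k\ge\omega tf_k^2/2$. Each successful iteration therefore satisfies

$$f_{k+1}\le(1-p_0\omega t/2)^{1/2}f_k. \tag{3.5}$$

Since $\|s_k\|\le C\sqrt{f_k}$, summing over the successful iterations gives

$$\sum_k\|x_{k+1}-x_k\|\le C\sqrt{f_1}\le C\sqrt{MR}. \tag{3.6}$$

Choose $R$ so that the right side is at most $1/8$. By induction, all iterates stay in $N(x^*,1/4)$. Convergence and (a) follow.

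Suppose now that $f_k\ge\rho D_k$ along the sequence, where $\rho\in(0,1]$. By (3.1), successful iterations satisfy $f_{k+1}\le C_1f_k^{3/2}/\rho$ for a constant $C_1\ge1$. For $g_k=(C_1/\rho)^2f_k\ge f_k$, this reads $g_{k+1}\le g_k^{3/2}$. By (3.5), $g_k\le1/2$ after $C\ln(2/\rho)$ iterations. So an $\varepsilon$-solution is found within

$$C\big(\ln(2/\rho)+\ln\ln(1/\varepsilon)\big) \tag{3.7}$$

iterations. If $\theta>1$, Theorem 2.4(b) allows $\rho=\eta^{2n+2}$, which proves (b). □

**Remark 3.3.** For $\delta=1$, Algorithm 3.1 converges cubically when its iterates tend to a solution near which $J$ is Lipschitz and the local error bound holds [5]. By Theorem 2.4(b), this applies to the sequence in Theorem 3.2 whenever $\theta>1$.

**Example 3.4** ($\theta=1$)**.** Let $F(\xi_1,\xi_2)=(\xi_1\xi_2,0)$ and $x^*=0$. The Jacobian is 1-Lipschitz, and $|\xi_1\xi_2|\ge\min\{|\xi_1|,|\xi_2|\}^2$, so Assumption 2.1 holds with $\theta=1$. Put $e=(1,1)/\sqrt2$. At $te$ with $t>0$, the residual is $t^2/2$ and the distance to $X^*$ is $t/\sqrt2$. Thus the local error bound fails.

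If $x_k=te$, put $\omega=t^2/(t^2+\lambda_k)$ and $\sigma=1-\omega/2\in(1/2,1)$. Then

$$y_k=\sigma x_k,\qquad\hat d_k=-\tfrac12\omega\sigma^2x_k,\qquad\alpha_k=\min\{\hat\alpha,1/\omega\}.$$

The trial point is $x_k$ multiplied by a number that is at least $\sigma-\sigma^2/2\ge3/8$. For every start on this ray and every choice of parameters, we therefore have

$$\mathrm{dist}(x_{k+1},X^*)\ge\tfrac38\,\mathrm{dist}(x_k,X^*),\quad\forall k.$$

Linear convergence to such critical solutions is a familiar phenomenon [7]. Here it shows that neither Theorem 2.4(b) nor Theorem 3.2(b) extends to $\theta=1$.

**Example 3.5** ($\theta=1/2$)**.** Let $n=1$, $F(x)=(s^2-x^2)/2$ and $x^*=s\in(0,1]$. Assumption 2.1 holds with $\kappa=b=1$, $M=2$ and $\theta=1/2$. The algorithm stops at the non-solution $x_1=0$. Since $s$ is arbitrarily small, no radius $R$ as in Theorem 3.2 exists for $\theta=1/2$.

Between the two thresholds, a doubly logarithmic bound is still available at a very high cost in the dimension.

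**Corollary 3.6.** *Let Assumption 2.1 hold with $\theta>1/2$, and let $R$ be as in Theorem 3.2. Given $\theta$, $M$ and a point $x_0\in N(x^*,R)$, a deterministic method finds an $\varepsilon$-solution, for $\varepsilon\in(0,1/16]$, with at most $e^{Cn^2}\ln\ln(1/\varepsilon)$ evaluations.*

*Proof.* Theorem 2.4(a), with $z_0=x^*$ and $t_0=R/4$, gives $z\in X^*\cap N(x^*,R/2)$ and $\rho=\eta^{2n+1}R/4$. By (3.6), for a sufficiently large constant $C_2$, a run started within $\rho^2/C_2$ of $z$ stays in $N(z,\rho)$. The bound (3.7) applies to that run.

The ball $N(x_0,2R)$ contains $z$ and has a $(\rho^2/C_2)$-net of at most $e^{Cn^2}$ points. Run Algorithm 3.1 with $\delta=1$ from each of them, for the number of iterations in (3.7). □

## 4 Lower Bounds for All Methods Below the Thresholds

For $R\in(0,1]$, let $\mathcal F_n(\theta,R)$ be the class of maps that satisfy Assumption 2.1 with $\kappa=b=1$, $c^2=\theta$ and $M=2$ at some solution $x^*\in N(0,R)$.

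A *method* selects points of $R^n$ one at a time and receives both $F$ and $J$ at each. Its choices may depend measurably on all earlier answers, on a random seed, and on $n,\theta,R,\varepsilon$. It *succeeds within $T$ evaluations* if one of its first $T$ points is an $\varepsilon$-solution. An unevaluated output counts as one more point. An iteration of Algorithm 3.1 costs two evaluations.

For $n\ge2$, a unit vector $e$ and $\tau\in(0,1/10]$, define

$$h_e(x)=\tfrac12\|x\|^2-\big(|e^Tx|-\tau\|x\|\big)_+^2,\qquad h_0(x)=\tfrac12\|x\|^2. \tag{4.1}$$

These functions have the same values and gradients wherever $|e^Tx|\le\tau\|x\|$. If $e$ is uniform on the unit sphere and $x$ is fixed, the spherical cap estimate [2, Lemma 2.2] gives

$$\Pr\big(|e^Tx|>\tau\|x\|\big)\le2\exp(-n\tau^2/2). \tag{4.2}$$

**Lemma 4.1.** *(a) The gradient of $h_e$ is $(1+2\tau)$-Lipschitz.*

*(b) For all $x$, $|h_e(x)|\ge(1-3\tau)\,\mathrm{dist}(x,h_e^{-1}(0))^2$.*

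*(c) For $\sigma>0$, the function $g=h_e+\sigma^2/2$ has a zero in $N(0,2\sigma)$, and $|g(x)|\ge\frac12(1-6\tau)\,\mathrm{dist}(x,g^{-1}(0))^2$ for all $x$.*

*Proof.* Put $t=e^Tx$ and $\ell=t-\tau\|x\|$. By symmetry, it suffices to consider $t\ge0$.

(a) The gradient is locally Lipschitz off the origin and positively homogeneous of degree one, hence Lipschitz. So it suffices to bound the Hessian almost everywhere. Where $\ell<0$ it equals $I$. Where $\ell>0$,

$$\nabla^2h_e=I-2\nabla\ell\,\nabla\ell^T+\frac{2\tau\ell}{\|x\|}\Big(I-\frac{xx^T}{\|x\|^2}\Big), \tag{4.3}$$

and $\|\nabla\ell\|^2=1-2\tau t/\|x\|+\tau^2\le1$. Thus $-I\preceq\nabla^2h_e\preceq(1+2\tau)I$.

(b) By homogeneity, let $\|x\|=1$. Put $t_0=\tau+1/\sqrt2<1$, and write $t=\sin\psi$ and $t_0=\sin\psi_0$ with $\psi,\psi_0\in[0,\pi/2]$. A plane through the origin containing $x$ and $e$ contains a line of zeros at angle $|\psi-\psi_0|$ from $x$. Hence

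$$\mathrm{dist}(x,h_e^{-1}(0))^2\le\sin^2(\psi_0-\psi)\le|\sin(\psi_0-\psi)|\sin(\psi_0+\psi)=|t_0^2-t^2|.$$

If $t\ge\tau$, then $h_e(x)=(t_0-t)(t_0+t-2\tau)$. If $t<\tau$, then $h_e(x)=(t_0-\tau)^2$. In both cases $|h_e(x)|\ge(1-2\tau/t_0)|t_0^2-t^2|$. Since $2/t_0<3$, (b) follows.

(c) The point $z_0=\sigma'e$ with $\sigma'^2=\sigma^2/(2(1-\tau)^2-1)$ is a zero of $g$. It satisfies $(1-4\tau)\sigma'^2\le\sigma^2$, so $\sigma'\le2\sigma$.

The cone $W=\{x\ne0:t\ge3\tau\|x\|\}$ is invariant under adding positive multiples of $e$. On $W$, we have $\ell\ge2t/3$, and (4.1) and (4.3) give

$$e^T\nabla g=t-2\ell(1-\tau t/\|x\|)\le0,\qquad e^T\nabla^2g\,e\le-(1-6\tau).$$

Therefore

$$g(x+se)\le g(x)-\tfrac12(1-6\tau)s^2,\quad\forall x\in W,\ s\ge0. \tag{4.4}$$

Every point with $t\ge0$ and $g\le0$ has $t>\|x\|/\sqrt2$, and so lies in $W$.

If $x\in W$ and $g(x)\ge0$, then (4.4) gives a zero within the required distance. If $g(x)<0$, move from $x$ along $-e$. Since $g>0$ on $\{t=0\}$, we meet a zero in $W$, and (4.4) applied at that zero gives the claim. Finally, if $x\notin W$, then $\ell_+\le2\tau\|x\|$, and

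$$2g(x)\ge(1-8\tau^2)\|x\|^2+(1-4\tau)\sigma'^2\ge(1-6\tau)\|x-z_0\|^2.\qquad\square$$

By (4.2), the cone of zeros of $h_e$ is hard to find. We next hide its vertex.

Fix a smooth radial function $\chi:R^n\to[0,1]$ that equals $1$ on $N(0,1/2)$ and $0$ outside $N(0,1)$. It can be chosen with $\|\nabla\chi\|,\|\nabla^2\chi\|\le K$ for an absolute constant $K$. Assume $K\tau\le1/2$, and fix a unit vector $u$. For signs $\zeta\in\{-1,1\}^m$, put $z_0=0$ and

$$\rho_j=R(\tau/2)^{j-1},\qquad z_j=z_{j-1}+\zeta_j\tau\rho_ju,\qquad B_j=N(z_{j-1},\rho_j),$$

$$\Phi_\zeta(x)=x-\sum_{j=1}^m\zeta_j\tau\rho_j\,\chi\Big(\frac{x-z_{j-1}}{\rho_j}\Big)u. \tag{4.5}$$

Given $\zeta_1,\ldots,\zeta_{j-1}$, the two possible balls $B_{j+1}$ are disjoint, and both lie in $N(z_{j-1},\rho_j/4)$. For $e$ a unit vector or $e=0$, define

$$F_{\zeta,e}=L^{-1}(h_e\circ\Phi_\zeta,0,\ldots,0),\qquad L=(1+2\tau)\big((1+K\tau)^2+3K\tau\big)\le\tfrac92.$$

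**Lemma 4.2.** *Let $\theta_\tau=(1-3\tau)(1-K\tau)^2/L$, which tends to $1$ as $\tau\to0$. Then $F_{\zeta,e}\in\mathcal F_n(\theta_\tau,R)$ for every unit vector $e$, and $F_{\zeta,0}\in\mathcal F_n(\theta_\tau/2,R)$. Moreover,*

$$\|F_{\zeta,0}(x)\|\ge R^2(\tau/2)^{2m}/36,\quad\forall x\notin B_{m+1}. \tag{4.6}$$

*Proof.* Write $\Phi=\Phi_\zeta$. The derivatives of the $j$-th term in (4.5) vanish outside the shell $\rho_j/2<\|x-z_{j-1}\|<\rho_j$, and these shells are disjoint. Thus $\|\Phi'-I\|\le K\tau$. So $\Phi$ is a bijection of $R^n$ that multiplies distances by factors in $[1-K\tau,1+K\tau]$.

All cutoffs equal $1$ at $z_m$, so $\Phi(z_m)=0$. On the $j$-th shell, $\|\Phi\|\le3\rho_j$ and $\|\Phi''\|\le K\tau/\rho_j$. Hence $\|\Phi\|\,\|\Phi''\|\le3K\tau$ everywhere. By Lemma 4.1(a) and $\nabla h_e(0)=0$, the gradient $\Phi'^T\nabla h_e(\Phi)$ is $L$-Lipschitz. The same is true for $h_0$.

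The error bounds follow from Lemma 4.1(b), or from the formula for $h_0$, together with the distance estimate for $\Phi$. We take $x^*=z_m\in N(0,R)$. The Jacobian vanishes there, so its norm is at most $1$ on $N(x^*,1)$. Finally, $\|\Phi(x)\|\ge\rho_{m+1}/2$ outside $B_{m+1}$, which gives (4.6). □

**Lemma 4.3.** *Run a deterministic method on $F_{\zeta,0}$, with $\zeta$ uniformly distributed. The probability that one of its first $T$ points lies in $B_{m+1}$ is at most $2T/m$.*

*Proof.* Reveal the signs in order, as they are needed. Suppose that exactly $\zeta_1,\ldots,\zeta_{j-1}$ have been revealed, so that $B_j$ is known. At a query $x$, if $j\le m$ and $x\in B_j$, reveal $\zeta_j$ and repeat with $j+1$. Otherwise stop.

When this procedure stops, the terms of (4.5) with unrevealed signs vanish near $x$. So the revealed signs determine the answer, and the other signs remain independent and uniform.

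After $\zeta_j$ is revealed, the procedure continues with conditional probability at most $1/2$, because the two possible balls $B_{j+1}$ are disjoint. Each query therefore reveals at most two new signs in expectation. After a query in $B_{m+1}$, all $m$ signs have been revealed. Markov's inequality gives the result. □

**Theorem 4.4.** *For every $\theta\in(0,1)$ there is $a=a(\theta)>0$ with the following property. Let $n\ge2$, $R\in(0,1]$ and $0<\varepsilon\le aR^2$. Suppose that the positive integer $T$ satisfies one of the conditions*

*(a) $T\le a\min\{\ln(aR^2/\varepsilon),\ \exp(an)\}$;*

*(b) $\theta<1/2$ and $T\le a\max\{\ln(aR^2/\varepsilon),\ \exp(an)\}$.*

*Then, for every method, there is $F\in\mathcal F_n(\theta,R)$ on which it succeeds within $T$ evaluations with probability at most $1/2$.*

*Proof.* Choose $\tau\le\min\{1/10,1/(2K)\}$ with $\theta_\tau\ge\theta$. If $\theta<1/2$, require also

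$$\frac{\theta_\tau}2\ge\theta,\qquad\frac{1-6\tau}{2(1+2\tau)}\ge\theta.$$

Put $a=\min\{\tau^2/2,\ 1/40,\ 1/(16\ln(2/\tau))\}$ and $m=8T$. Then

$$T\le a\ln(aR^2/\varepsilon)\quad\Longrightarrow\quad\varepsilon<R^2(\tau/2)^{2m}/36, \tag{4.7}$$

$$T\le a\exp(an)\quad\Longrightarrow\quad2T\exp(-n\tau^2/2)\le1/4. \tag{4.8}$$

In each case we give a distribution on $\mathcal F_n(\theta,R)$ for which every deterministic method succeeds with probability at most $1/2$. Averaging over the random seed then proves the theorem.

*Case 1: condition (a) holds.* Choose $\zeta$ and the unit vector $e$ independently and uniformly, and use $F_{\zeta,e}$. Let $x^1,\ldots,x^T$ be the points that the method selects on $F_{\zeta,0}$. They do not depend on $e$. By Lemma 4.3, (4.2) and (4.8), with probability at least $1/2$,

$$x^i\notin B_{m+1}\quad\text{and}\quad|e^T\Phi_\zeta(x^i)|\le\tau\|\Phi_\zeta(x^i)\|,\qquad i=1,\ldots,T.$$

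On this event, $F_{\zeta,e}$ and $F_{\zeta,0}$ have the same values and Jacobians at all $x^i$. By induction, the method selects the same points on both maps. By (4.6) and (4.7), none of them is an $\varepsilon$-solution.

*Case 2: $\theta<1/2$ and $T\le a\ln(aR^2/\varepsilon)$.* The map $F_{\zeta,0}$ itself belongs to the class. Apply Lemma 4.3, (4.6) and (4.7).

*Case 3: $\theta<1/2$ and $T\le a\exp(an)$.* For a uniform unit vector $e$, use

$$F=(1+2\tau)^{-1}\big(h_e+R^2/8,0,\ldots,0\big).$$

By Lemma 4.1 with $\sigma=R/2$, and since $\|J(x)\|\le\|x\|$, this map belongs to $\mathcal F_n(\theta,R)$. Compare it with the map in which $h_0$ replaces $h_e$. The residual of that map is everywhere at least $R^2/10>\varepsilon$. By (4.2) and (4.8), the first $T$ points and answers of the two runs agree with probability at least $3/4$. □

**Remark 4.5.** Fix $\theta<1$ and $R$, and let $\varepsilon\to0$. In every dimension $n\ge a^{-1}\ln\ln(1/\varepsilon)$, Theorem 4.4(a) gives the lower bound $\Omega(\ln(1/\varepsilon))$. Taking the smallest such $n$ shows that no method has a bound polynomial in $n$ and $\ln\ln(1/\varepsilon)$. For $\theta>1$, Algorithm 3.1 has a bound that is linear in these two quantities.

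If $1/2<\theta<1$ and $R$ is as in Theorem 3.2, then Algorithm 3.1 with $\delta=1$ is optimal in all these dimensions, up to a constant factor. Corollary 3.6 shows that some dependence on $n$ in condition (a) is unavoidable.

## 5 Conclusions

For Lipschitz Jacobians, the superlinear theory of the accelerated modified LM method extends to the Hölderian local error bound of order $1/2$ exactly when $c^2>\kappa$. Uniform local linear convergence extends exactly to $c^2>\kappa/2$. Strictly below the first threshold, no method has a worst-case cost polynomial in $n$ and $\ln\ln(1/\varepsilon)$. Strictly below the second, none has a worst-case cost polynomial in $n$, even for a fixed small $\varepsilon$.

Three questions remain open. We have not determined the sharp constants for Hölderian continuous Jacobians with $v<1$. We do not know whether the dependence on $n$ in (2.9) and Theorem 3.2(b) can be removed. At $\theta=1$ and $\theta=1/2$ we have settled the behavior of Algorithm 3.1, but not that of arbitrary methods.
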